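# Lifted Probabilistic Inference in Open Universes: Sharp Degree Bounds and a Ramsey Lift

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted sum-of-squares (SOS) answers queries in a first-order probability logic over an infinite universe, and it supports implicit learning from partial observations. Its guarantees, however, cover only those queries that have a proof of low degree. We determine how large the degree must be. Fix a Boolean knowledge base with relations of arity at most $r\ge3$, and ask for the best entailed bound on an expectation to within $\varepsilon$. In the worst case, the degree required is a tower of *exactly* $r-3$ exponentials in $\varepsilon^{-\Theta(1)}$. Thus polynomial degree always suffices for ternary relations, and it fails from arity four onward. The lower bound holds however many individuals a proof names, and it also applies to flag algebra certificates. We then remove the obstruction with a *template lift*, which identifies ground atoms rather than their moments. It reduces open-universe inference to a propositional problem on $O(k^3/\varepsilon)$ names, where $k$ is the quantifier rank, and it gives proofs of degree $O(\varepsilon^{-r})$ at every arity. The resulting implicit learning algorithm is complete, up to $\varepsilon$, for everything that the knowledge base and the observations entail.

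## 1 Introduction

An agent in an open universe must reason about individuals it has never met and whose number it does not know. Ge, Juba, and Nilsson [2025] proposed a logic for this setting. A knowledge base contains universally quantified logical constraints, which hold almost surely, and universally quantified bounds on expectations. A query is proved by refuting its negation with a sum of squares. Ge, Juba, Nilsson, and Shao [2026] added implicit learning, so that partial observations can contribute to a refutation although no model is fitted.

In both works, completeness is relative to the proof system: if a refutation of degree $d$ exists, the algorithm is to find one. The cost is exponential in $d$. The reach of the approach therefore depends on a question that these works leave open. *When a bound really does follow from the knowledge base, what degree is needed to prove it?*

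Some tolerance is unavoidable, because exact entailment is undecidable even for one binary relation [Hatami and Norine, 2011]. So we ask for the degree needed to come within $\varepsilon$ of the truth. Without logical constraints, sampling with replacement shows that polynomial degree is enough. That argument breaks down when logical constraints are present, since two copies of one individual must be related to each other in some legal way.

**Our Contribution.** We answer the question at every arity. The worst-case degree is a tower of exactly $r-3$ exponentials in a power of $1/\varepsilon$ (Theorem 1). For ternary relations this is an unconditional completeness theorem at polynomial degree. For higher arities it is a severe limitation, exhibited by a single knowledge base with five relation symbols. With real-valued relations, doubly exponential degree can be necessary already at arity two (Theorem 6).

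Both bounds come from identifying what SOS knows about infinity. It knows that any individual in a possible configuration can be *cloned*. This performs one round of the Erdős–Rado argument at polynomial cost, and gives the upper bound. On the other hand, low-degree SOS cannot distinguish infinitely many clones from exponentially many. We turn this into a general criterion for constructing pseudo-models over an infinite universe (Theorem 4). As a first application, Ramsey's theorem for triangles in $Q$ colors has SOS degree between $\Omega(Q/\log Q)$ and $O(Q)$ when the number of vertices is unrestricted.

The lower bound shows what the proof system lacks, namely Ramsey's theorem. The template lift applies that theorem once, in its soundness proof, so that individual refutations need not reprove it. The degree then becomes polynomial at every arity (Theorem 2). We obtain an implicit learning algorithm that needs no witnessing assumption and no assumption that a short proof exists. At fixed quantifier rank, the decision it makes lies in NP.

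### 1.1 Related Work

**Implicit Learning and Lifted Inference.** Implicit learning was developed for propositional SOS by Juba [2019] and for first-order clauses by Belle and Juba [2019]. Ge and Juba [2026] learn explicit lifted resolution proofs. All of these guarantees are relative to a restricted class of proofs. Kuželka et al. [2018] and Jaeger and Schulte [2020] study which relational marginals are realizable in large or infinite domains, but not the cost of proving that a marginal is unrealizable.

**Flag Algebras.** Lifted SOS with unrestricted names is closely related to the semidefinite method of Razborov [2007]; see Raymond et al. [2018] for the correspondence. Approximate completeness for graphs is the weak Positivstellensatz of Lovász and Szegedy [2012]. Polynomial rates in the absence of logical constraints follow from finite de Finetti arguments [Diaconis and Freedman, 1980; Levin and Chandrasekaran, 2025]. Hatami and Norine [2011] and Blekherman et al. [2020] exhibit true inequalities with no *exact* SOS proof. We know of no earlier superpolynomial degree lower bound for *approximate* proofs in a fixed theory.

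**Ramsey Theory.** Templates descend from the indiscernible models with which Ramsey [1930] decided universal sentences. Our upper bound adapts the end-homogeneous sequences of Erdős and Rado [1952] and the box-finding argument of Erdős [1964]. Our lower bound uses the shift colorings of Erdős and Hajnal [1968], in the form given by Cole and Vishkin [1986]. It also uses weighted blow-ups to separate densities, an idea of Erdős, Lovász, and Spencer [1979]. Lower bounds for finite Ramsey statements are known in resolution [Pudlák, 2012] and cutting planes [Lauria, 2016].

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, $\exp_0(x)=x$, and $\exp_{j+1}(x)=2^{\exp_j(x)}$. The symbol $\log$ denotes the base-two logarithm.

**Language:** We use the logic of Ge et al. [2025], with finitely many relation symbols, each of arity at most $r$. We absorb constants into the vocabulary, so that $R(\mathit{alex},x)$ is unary and $R(\mathit{alex},\mathit{adam})$ is nullary. The remaining names are identified with $\mathbb N$. A *structure* on a set $V$ of names assigns a value to every atom whose arguments lie in $V$. A *world* is a structure on a countably infinite set. Except in Theorem 6, relations are Boolean, and the axioms $\tau^2=\tau$ are included for all atoms $\tau$.

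**Knowledge Base:** After splitting on equalities between variables, adding dummy variables, and rescaling, every constraint is quantified over $k$ distinct names $\bar x$, where $k\ge r$. A knowledge base $\Delta$ then consists of finitely many *logical constraints* $g(\bar x)\ge0$ or $h(\bar x)=0$, together with *expectation constraints*
$$e(f_j(\bar x))\ge0\qquad(j\in[J]).$$
Here $g,h,f_j$ are polynomials in the atoms, and $|f_j|\le1$. Let $\deg\Delta$ be their largest degree. A structure is *legal* if it satisfies every ground logical constraint that mentions only its names. A world is legal exactly when all of its restrictions to $k$ names are legal.

**Semantics:** A *model* is a distribution over legal worlds that satisfies every ground expectation constraint. Let $\Delta_\theta$ be the knowledge base whose expectation constraints read $e(f_j(\bar x))\ge\theta$. When a legal world exists, put
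$$\operatorname{val}(\Delta)=\sup\{\theta:\Delta_\theta\text{ has a model}\}.$$

### 2.1 Lifted Refutations and Pseudo-Models

A *lifted refutation* of $\Delta_\theta$ of degree $d$ is a polynomial identity
$$\sigma_0+\sum_i\sigma_ig_i+\sum_i p_ih_i+\sum_{j,\bar a}\lambda_{j,\bar a}\,(f_j(\bar a)-\theta)+\sum_i c_i(\mu_i-\mu_i')=-1\tag{1}$$
with finitely many summands, each of degree at most $d$. The $\sigma$'s are sums of squares, the $g_i$ and $h_i$ are ground logical constraints, and the $p_i$ are polynomials. The $\lambda$'s are nonnegative, the $c_i$ are real, and each $\mu_i'$ is a renaming of the monomial $\mu_i$.

We do not limit the number of names in (1). Theorem 4 of Ge et al. [2025], quoted as Theorem 1 by Ge et al. [2026], asserts that $k$ names suffice. As stated, it has a counterexample.

**Example 1.** Consider $e(P(x)(1-P(y)))\ge2/5$ for $x\ne y$. On two names, this is satisfied by making $P$ true of exactly one name, chosen at random. On four names, the Boolean axioms give the degree-two refutation
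$$\Big(\sum_aP(a)-2\Big)^2+\sum_{a\ne b}\Big(P(a)(1-P(b))-\tfrac25\Big)=-\tfrac45 .$$

Our lower bounds therefore cover the system with $k$ names as well as every enlargement of it.

A *pseudo-model* of degree $d$ is a linear functional $\tilde e$ on polynomials of degree at most $d$ in all the ground atoms, such that $\tilde e(1)=1$ and $\tilde e$ is nonnegative on every summand permitted in (1). In particular, it is invariant under renaming. We need the standard duality.

**Lemma 1.** *A pseudo-model of degree $d$ excludes a refutation of degree $d$. For Boolean knowledge bases and even $d$, one of the two exists.*

*Proof.* For the first claim, apply $\tilde e$ to (1). For the second, let $\mathcal K$ be the cone of left-hand sides of (1). Every monomial of degree at most $d$ is a product $\mu_1\mu_2$ of two of degree at most $d/2$. Modulo the Boolean axioms,
$$2\pm2\mu_1\mu_2=(\mu_1\pm\mu_2)^2+(1-\mu_1)^2+(1-\mu_2)^2 .$$
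Hence, if $-1\notin\mathcal K$, the function $u(p)=\inf\{s:s-p\in\mathcal K\}$ is finite and sublinear, and it is the identity on constants. By the Hahn–Banach theorem there is a linear $\tilde e\le u$ with $\tilde e(1)=1$. For $p\in\mathcal K$ we have $\tilde e(-p)\le u(-p)\le0$. ∎

Every model can be *symmetrized*: average it over the permutations of $[n]$ and take a weak limit along a subsequence. The limit is a renaming-invariant model with the same distribution on nullary atoms. Its expectation is a pseudo-model of every degree.

## 3 Formulation of the Degree Problem and the Template Lift

**Definition 1.** For a knowledge base with a legal world, $d_\Delta(\varepsilon)$ is the least degree of a lifted refutation of $\Delta_{\operatorname{val}(\Delta)+\varepsilon}$.

For example, suppose that $\Delta$ includes a negated query and remains inconsistent when every expectation bound is loosened by $\varepsilon$. Then $\operatorname{val}(\Delta)\le-\varepsilon$, so degree $d_\Delta(\varepsilon)$ suffices to prove the query.

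**Theorem 1 (Degree of Lifted SOS).** *Let $r\ge3$.*

*(a) For every Boolean $\Delta$ of arity at most $r$ with a legal world, there is a constant $C$ such that*
$$d_\Delta(\varepsilon)\le\exp_{r-3}(\varepsilon^{-C})\qquad\text{for }0<\varepsilon\le\tfrac12 .$$

*(b) There is a Boolean $\Delta$ of arity $r$ and rank $r+2$, with one expectation constraint, such that*
$$d_\Delta(\varepsilon)\ge\exp_{r-3}(\varepsilon^{-1/4})\qquad\text{for all sufficiently small }\varepsilon .$$

The proof of (a) and the new lift use the same object. Fix $N\ge k$. Consider an ordered set of names that is divided into consecutive *blocks* $1,\dots,N$. For a set $S$ of at most $r$ names:

- Its *pattern* is the nondecreasing list of the blocks of its elements.
- Its *type* in a structure records the values of the atoms whose set of arguments is exactly $S$, with each argument identified by its position in $S$.

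The number of possible types is bounded by a constant $q$ that depends only on the vocabulary.

**Definition 2 (Template).** An *$N$-template* $T$ assigns a type to every pattern, including the empty pattern. It thereby defines a world on $[N]\times\mathbb N$, ordered lexicographically, with blocks $\{i\}\times\mathbb N$. The template is *legal* if this world is legal. Its *skeleton* is the restriction of this world to $[N]\times\{1\}$. We write $\bar f_j(T)$ for the average of $f_j$ over all $k$-tuples of distinct names of the skeleton.

Legality can be checked on $[N]\times[k]$, because any $k$ names can be moved there while preserving blocks and order.

**Definition 3 (Template Lift).** The *template system* for $\Delta_\theta$ is the following propositional system. Ground the logical constraints on $[N]\times[k]$. Replace two atoms by the same variable whenever one is carried to the other by a map of its arguments that preserves blocks and order. Finally, impose $e(\bar f_j)\ge\theta$ for $j\in[J]$.

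The system has $O(N^r)$ variables, and the assignments that satisfy its logical constraints are the legal templates.

**Theorem 2 (Template Lift).** *Let $\Delta$ be Boolean, with a legal world. If $\Delta_\theta$ has a model, then some distribution satisfies its template system. If $\theta>\operatorname{val}(\Delta)+k^2/N$, then the template system has an SOS refutation of degree $O(N^r)$.*

**Example 2.** The knowledge base $\mathrm{Ram}_Q$ has symmetric relations $C_1,\dots,C_Q$. For distinct names it asserts
$$\sum_cC_c(x,y)=1,\qquad C_c(x,y)\,C_c(y,z)\,C_c(x,z)=0\quad(c\in[Q]).$$
In the template system, the three atoms of an increasing triple in block 1 become a single variable $z_c$. The equations $z_c^3=0$ and $\sum_cz_c=1$ have a refutation of degree three. Theorem 5 shows that lifted SOS needs degree nearly linear in $Q$.

Passing from templates to models is straightforward.

**Lemma 2.** *For every legal $N$-template $T$, there is a distribution over legal worlds that has the nullary atoms of $T$ and satisfies $e(f_j(\bar a))\ge\bar f_j(T)-k^2/N$ for all $j$ and $\bar a$.*

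*Proof.* Give each name $a$ an independent uniform block $\beta(a)$. Pull back the world of $T$ along the injection $a\mapsto(\beta(a),a)$. The result is legal. With probability at least $1-k^2/(2N)$, the names in $\bar a$ receive distinct blocks. Conditioned on this event, $f_j(\bar a)$ has mean $\bar f_j(T)$. The claim follows because $|f_j|\le1$. ∎

## 4 Rounding Pseudo-Models to Templates

For a finite structure $A$, let $\delta_A$ be its indicator polynomial, which has one factor $\tau$ or $1-\tau$ for each atom. Given a pseudo-model, call $A$ *possible* if $\tilde e(\delta_A)>0$.

**Lemma 3 (Cloning).** *Let $v$ be the number of atoms on $W$ names, and let $\tilde e$ have degree at least $2v+\deg\Delta$.*

*(i) On any set of at most $W$ names, the numbers $\tilde e(\delta_A)$ form a distribution over legal structures.*

*(ii) Let $A$ be possible, with fewer than $W$ names, and let $b$ be one of its names. Then $A$ has a possible extension by a new name $b'$ such that deleting $b$ leaves a copy of $A$ with $b'$ in the role of $b$.*

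*Proof.* The $\delta_A$ sum to 1. Modulo the Boolean axioms, $\delta_A^2=\delta_A$, and $\delta_Ap=p(A)\delta_A$ for every polynomial $p$ on the same names. Thus $\tilde e(\delta_A)\ge0$. Moreover, $g(A)\tilde e(\delta_A)\ge0$ and $h(A)\tilde e(\delta_A)=0$ for the logical constraints. This proves (i).

For (ii), let $p=\tilde e(\delta_A)>0$. Let $\delta_1,\dots,\delta_n$ be copies of $\delta_A$ in which $b$ is replaced by distinct fresh names. If no extension of the required kind is possible, then $\tilde e(\delta_i\delta_j)=0$ for $i\ne j$. Hence
$$0\le\tilde e\Big(\big(1-\textstyle\sum_i\delta_i\big)^2\Big)=1-np,$$
which is false for large $n$. ∎

We call $b'$ a *clone* of $b$. The next two lemmas are purely combinatorial.

**Definition 4.** Let $X$ be an ordered set with blocks $X_1<\dots<X_N$, and let $\chi$ color its subsets of size at most $r$. We call $X$ *end-homogeneous* if the following holds. Whenever $x,x'$ lie in one block, $S\subseteq X$ lies below both, and $y$ lies in a later block,
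$$\chi(S\cup\{x\})=\chi(S\cup\{x'\})\quad\text{and}\quad\chi(S\cup\{x,y\})=\chi(S\cup\{x',y\}).$$
Each equality is required when its sets have size at most $r$, and the first is also required in the last block.

**Lemma 4.** *There is $c=c(r)$ with the following property. If $2\le N\le m$, $\chi$ has at most $2^m$ colors, and every block has at least $2^{m^c}$ elements, then one can keep $m$ elements of each block so that the result is end-homogeneous.*

*Proof.* The *profile* of $x$ over a set $P$ lists $\chi(S\cup\{x\})$ for all $S\subseteq P$ with $|S|<r$. If $|P|\le Nm$, there are at most $K=2^{m(Nm+1)^r}$ profiles. Put $R=(2K)^m$.

We choose $X_1,\dots,X_N$ in order, while maintaining candidate sets $V_j$ in the remaining blocks. At stage $i$, fix $R$ elements of $V_i$. For each $\bar y\in\prod_{j>i}V_j$, start from these $R$ elements and repeat the following step $m$ times. Keep a largest class of elements with the same profile over $X_1\cup\dots\cup X_{i-1}$, the entries of $\bar y$, and the previous outputs. Then output the least element of this class and remove it. Each step retains at least a $1/(2K)$ fraction, so the process completes.

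There are at most $R^m$ possible output sequences. Let $X_i$ be one that is produced by at least an $R^{-m}$ fraction of the tuples $\bar y$. Replace each $V_j$, for $j>i$, by the projection of these tuples onto coordinate $j$. This retains at least an $R^{-m}$ fraction of $V_j$. Both equalities of Definition 4 now hold for $x,x'\in X_i$ and every remaining candidate $y$.

Blocks of size $R^{mN+1}\le2^{m^c}$ therefore suffice. ∎

A set that is homogeneous for all remaining purposes would cost a further exponential. We avoid this cost because a constraint involves only $k$ blocks, so different constraints may use different witnesses.

**Lemma 5.** *Fix $k\ge r\ge2$, $q$, and $M$. There is $c$ such that the following holds for all $N\ge k$. Let $X_1,\dots,X_N$ have size $m\ge N^c$. Color the $r$-subsets of each $X_i$ with $q$ colors. For each $k$-set $I\subseteq[N]$, let $\sigma_I$ color $\prod_{i\in I}X_i$ with $M$ colors.*

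*Then there are a point $a\in\prod_iX_i$ and colors $\tau_1,\dots,\tau_N$ with the following property. For every $I$, there are $k$-sets $K_i\subseteq X_i$ ($i\in I$) such that $K_i$ is monochromatic in color $\tau_i$, and $\sigma_I$ equals $\sigma_I(a_I)$ throughout $\prod_{i\in I}K_i$.*

*Proof.* **Rich sets.** By Ramsey's theorem, there is a constant $R$ such that any $R$ elements of $X_i$ contain a monochromatic $k$-set. Call a nonempty $U\subseteq X_i$ *$(\eta,\tau)$-rich* if every subset of size at least $\eta|U|$ contains a $k$-set that is monochromatic in $\tau$.

Every set of size at least $R\eta^{-q}$ contains an $(\eta,\tau)$-rich subset for some $\tau$. Otherwise we could eliminate the $q$ colors in turn, retaining an $\eta$ fraction each time. This would leave $R$ elements with no monochromatic $k$-set.

**Scales.** Put $h=qk$ and $\gamma=1/(3M(Nh)^k)$. Define
$$\eta_1=\gamma/2,\qquad m_s=\lceil R\eta_s^{-q}\rceil,\qquad\eta_{s+1}=\eta_s/(2m_s^k).$$
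Since $h$ is constant, we can choose $c$ so that $m\ge3Nh\,m_h$. For each $i$ and each scale $s\in[h]$, greedily pack $X_i$ with disjoint sets of size at most $m_s$, each $(\eta_s,\tau)$-rich for some $\tau$, until fewer than $m_s$ elements remain. Label each part with its $\tau$.

Given $I$ and a scale for each $i\in I$, call a product of parts at those scales a *cell*. These cells are disjoint.

Choose $a$ uniformly at random. The probability that some $a_i$ is uncovered at some scale is at most $1/3$. For a fixed $I$ and fixed scales, the probability that $a_I$ lies in a cell in which its own $\sigma_I$-color has density below $\gamma$ is at most $M\gamma$. Summing over the at most $(Nh)^k$ choices gives at most $1/3$. Fix an $a$ for which none of these events occurs. Let $\tau_i$ be a color that labels the part containing $a_i$ at $k$ or more scales.

**Witnesses.** Given $I$, choose distinct scales for its $k$ members, using for each $i$ a scale with label $\tau_i$. Reindex $I$ as $[k]$ so that these scales are $s_1<\dots<s_k$. Let $U_1\times\dots\times U_k$ be the cell containing $a_I$, and let $E_1$ be the color class of $a_I$ in it. The density of $E_1$ is at least $\gamma\ge2\eta_{s_1}$.

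Suppose that $E_j\subseteq U_j\times\dots\times U_k$ has density at least $2\eta_{s_j}$. Then at least an $\eta_{s_j}$ fraction of the points of $U_{j+1}\times\dots\times U_k$ have a fiber of density at least $\eta_{s_j}$ in $U_j$. Each such fiber contains a $k$-set that is monochromatic in $\tau_j$. There are at most $m_{s_j}^k$ such sets. So one of them, $K_j$, satisfies $K_j\times E_{j+1}\subseteq E_j$ for a set $E_{j+1}$ of density at least
$$\eta_{s_j}/m_{s_j}^k=2\eta_{s_j+1}.$$
For $j<k$ this is at least $2\eta_{s_{j+1}}$, so the argument continues. After $k$ steps we have $K_1\times\dots\times K_k\subseteq E_1$. ∎

**Theorem 3 (Rounding).** *Let $\Delta$ be Boolean, of arity at most $r$, where $r\ge3$. There is $C$ such that the following holds for all $N\ge k$. In any pseudo-model of its logical constraints of degree at least $\exp_{r-3}(N^C)$, every possible structure on $N$ names is the skeleton of a legal template.*

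*Proof.* Let $A$ be possible, with names $b_1,\dots,b_N$. For a sufficiently large constant $c$, put $n_0=N^c$ and $n_{j+1}=2^{n_j^c}$. Choose $C$ so that Lemma 3 applies with $W=N(n_{r-3}+1)$.

**Cloning.** For $i=1,\dots,N$ in turn, clone $b_i$ a total of $n_{r-3}$ times, always keeping all existing names. The resulting structure is possible, and hence legal. Let $X_i$ consist of the clones of $b_i$ in order of creation, and order the names by $X_1<b_1<X_2<b_2<\cdots$.

Let $x\in X_i$, let $S$ be a set of clones below $x$, and let $y\in X_j$ with $j>i$. The set $S$ existed when $x$ was created, so $S\cup\{x\}$ has the type of $S\cup\{b_i\}$. Likewise, $S\cup\{x,y\}$ has the type of $S\cup\{x,b_j\}$, and hence of $S\cup\{b_i,b_j\}$. Thus $\bigcup_iX_i$ is end-homogeneous for the coloring by types.

Replacing clones by their originals, from last to first, also shows that every choice of one name from each $X_i$ induces a copy of $A$.

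**Reducing dependence.** Say that a pattern $\alpha=(\alpha_1,\alpha_2,\dots)$ has *depth $p$* if the type of every set with pattern $\alpha$ is a function $g_\alpha$ of its $p$ least elements. Extend $g_\alpha$ arbitrarily to all sets with pattern $(\alpha_1,\dots,\alpha_p)$. Initially, the depth of $\alpha$ is its length.

Color each set by the list of the values of all the $g_\alpha$ that are defined on it. This uses at most $q^{(N+1)^r}\le2^{n_0}$ colors. On a subset that is end-homogeneous for this coloring, every positive depth $p$ drops to $p-1$. If $p\ge2$ and $\alpha_{p-1}<\alpha_p$, it drops to $p-2$.

Cloning has already provided one such round. Perform $r-3$ further rounds using Lemma 4, which leaves blocks of size $n_0$. After these $r-2$ rounds, every pattern shorter than $r$ has depth at most one. The same is true of a pattern of length $r$, unless $\alpha_2=\dots=\alpha_r$, in which case its depth is at most two.

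Call a pattern *pure* if it is constant and has length $r$. We have shown that, for every other pattern, the type of a set is determined by its least element in each block that it meets. So each non-pure $g_\alpha$ can be evaluated at a point of $\prod_iX_i$.

**The template.** Apply Lemma 5 as follows. Color the $r$-subsets of each block by their types. Let $\sigma_I$ list the values of $g_\alpha$ over the non-pure patterns whose blocks lie in $I$; this uses at most $M=q^{(k+1)^r}$ colors. We obtain $a$ and $\tau_1,\dots,\tau_N$. Define $T$ by giving the pure pattern of block $i$ the type $\tau_i$, and every other pattern $\alpha$ the type $g_\alpha(a)$. Its skeleton is the structure induced by $a$, which is $A$.

Any $k$ names in the world of $T$ lie in some set $I$ of $k$ blocks. Map them into the corresponding sets $K_i$, preserving blocks and order. This preserves pure types because each $K_i$ is monochromatic in $\tau_i$. It preserves all other types because $\sigma_I=\sigma_I(a_I)$ on $\prod_{i\in I}K_i$. The $k$ names therefore induce a copy of part of a legal structure. Hence $T$ is legal. ∎

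*Proof of Theorem 1(a).* Let $N=\lceil2k^2/\varepsilon\rceil$. Suppose that $\Delta_\theta$ has a pseudo-model of the degree required by Theorem 3. Choose a structure $A$ on $N$ names with probability $\tilde e(\delta_A)$, and extend it to a legal template $T$. Then $\mathbb E\,\bar f_j(T)\ge\theta$ for every $j$. By Lemma 2, $\operatorname{val}(\Delta)\ge\theta-\varepsilon/2$. So there is no such pseudo-model for $\theta=\operatorname{val}(\Delta)+\varepsilon$, and Lemma 1 supplies a refutation. ∎

*Proof of Theorem 2.* A symmetrized model is a pseudo-model of every degree, so the preceding argument gives the required distribution over templates. (If $r\le2$, Theorem 3 can be replaced by a simpler step. Cloning already fixes all types between different blocks, and Ramsey's theorem gives a monochromatic $k$-set in each block.)

Conversely, let the template system have $v=O(N^r)$ variables. As in Lemma 3(i), a pseudo-model of even degree at least $2v+\deg\Delta$ gives an actual distribution over legal templates. Lemma 2 then implies $\theta\le\operatorname{val}(\Delta)+k^2/N$. For larger $\theta$, the proof of Lemma 1, without the renaming terms, supplies a refutation. ∎

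## 5 Pseudo-Models from Finite Blow-Ups

An *$n$-blow-up* of a structure $A$ on $V$ is a structure on $V\times[n]$ in which every choice of one name from each set $\{a\}\times[n]$ induces a copy of $A$ under the projection to $V$.

If $\nu$ is a renaming-invariant distribution over structures on $3t$ names, we write $\mathbb E_\nu$ for the expectation it assigns, after renaming, to a function of any $3t$ or fewer names.

**Theorem 4 (Blow-Up Criterion).** *Let $t\ge1$, and let $\mathcal A$ be a class of finite structures that is closed under renaming and restriction. Suppose that, up to isomorphism, $\mathcal A$ has between one and $L$ nonempty members with at most $2t$ names. Suppose also that each of them has an $n$-blow-up whose restrictions to at most $3t$ names lie in $\mathcal A$, where*
$$n\ge L\,(5000\,t)^t .$$
*Then there is a renaming-invariant distribution $\nu$ over the members of $\mathcal A$ on $3t$ names such that*
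$$\sum_{T,T'}\mathbb E_\nu[g_T\,g_{T'}]\ge0\tag{2}$$
*for every finite family of real functions $g_T$, where $T\subset\mathbb N$, $|T|\le t$, and $g_T$ depends only on the structure on $T$.*

The family in (2) may mention far more than $n$ names in total. This is what allows finite blow-ups to produce an infinite pseudo-model.

*Proof.* Fix one representative of each of the isomorphism classes above, together with its blow-up. Perform the following experiment.

1. Choose a representative uniformly.
2. Choose a uniformly random nonempty subset $Y$ of its names.
3. Send each of $3t$ names independently to a uniform point of $Y\times[n]$.

A *collision* occurs if two names receive the same point. Its probability is at most $\binom{3t}{2}/n\le5^t/n$. Let $\nu$ be the distribution of the pulled-back structure, conditioned on there being no collision.

**Step 1: Reflection positivity.** Let $S,B,B'$ be disjoint sets of names with $|S|=s\le t$ and $|B|=|B'|=t$. Let $G$ be a function of the structure on $S\cup B$, and let $G'$ be its copy on $S\cup B'$. We claim that
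$$\mathbb E_\nu[GG']\ge0.\tag{3}$$

Averaging $G$ over the permutations of $B$ does not change the left side, so assume that $G$ is symmetric in $B$. If $G$ vanishes on $\mathcal A$, there is nothing to prove. Otherwise rescale so that the maximum of $|G|$ over $\mathcal A$ is 1, attained at a structure $A$ on $S\cup B$. Identify $A$ with its representative.

Work in the unconditioned experiment, and set $G=0$ when there is a collision within $S\cup B$, and similarly for $G'$. Given the representative, the set $Y$, and the points of $S$, the variables $G$ and $G'$ are independent and identically distributed. By Jensen's inequality,
$$\mathbb E[GG']\ge\mathbb E[\Phi^2],$$
where $\Phi$ is the conditional mean of $G$ given only the representative, $Y$, and the first coordinates of the points of $S$.

For $U\subseteq B$ with $S\cup U\neq\emptyset$, consider the event that the representative is $A$, that $Y=S\cup U$, and that each $a\in S$ is sent into $\{a\}\times[n]$. This event has probability at least $L^{-1}4^{-t}(2t)^{-t}$. Let $\Phi_U$ be the value of $\Phi$ on it. Then
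$$(s+|U|)^t\,\Phi_U=\sum_{\varphi:B\to S\cup U}\psi(\varphi),$$
where $\psi(\varphi)$ is the mean of $G$ when, in addition, each $b\in B$ is sent to a uniform point of $\{\varphi(b)\}\times[n]$. The number $\psi(\varphi)$ does not depend on $U$.

Inclusion–exclusion leaves only those $\varphi$ whose image contains $B$. These are the permutations of $B$, and for each of them $\psi(\varphi)=G(A)$. Hence, with the term for $S\cup U=\emptyset$ read as zero,
$$\sum_{U\subseteq B}(-1)^{t-|U|}(s+|U|)^t\,\Phi_U=t!\,G(A).$$
It follows that $|\Phi_U|\ge t!/(4t)^t\ge11^{-t}$ for some $U$. Therefore
$$\mathbb E[GG']\ge L^{-1}(8t)^{-t}\,121^{-t}\ge L^{-1}(1000\,t)^{-t}\ge5^t/n .$$
Since $|GG'|\le1$, discarding the outcomes with a collision subtracts at most $5^t/n$. This proves (3).

**Step 2: Arbitrarily many names.** Given the family $(g_T)$, choose $B$ and $B'$ disjoint from all the sets $T$. For $R\subseteq T$, let $g_T^R$ be $g_T$ with the names in $T\setminus R$ renamed injectively into $B$. A prime denotes the copy with $B'$ in place of $B$. For $U\subseteq T\cap T'$, put
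$$K^U_{T,T'}=\mathbb E_\nu\big[g_T^U\,(g_{T'}^U)'\big].$$
Invariance under renaming gives two identities. First, $K^{T\cap T'}_{T,T'}=\mathbb E_\nu[g_Tg_{T'}]$. Second, for $R,R'\subseteq T\cap T'$,
$$\mathbb E_\nu\big[g_T^R\,(g_{T'}^{R'})'\big]=K^{R\cap R'}_{T,T'} .$$

For each set $S$ of at most $t$ names, define a function of the structure on $S\cup B$ by
$$G_S=\sum_{T\supseteq S}\ \sum_{R\subseteq S}(-1)^{|S\setminus R|}g_T^R .$$
Expand $\mathbb E_\nu[G_SG_S']$ and group the terms by $U=R\cap R'$. An element of $S\setminus U$ belongs to $R$ alone, to $R'$ alone, or to neither. These cases contribute the factor $-1-1+1=-1$. Thus
$$\mathbb E_\nu[G_SG_S']=\sum_{T,T'\supseteq S}\ \sum_{U\subseteq S}(-1)^{|S\setminus U|}K^U_{T,T'} .$$
When we sum over $S$, only the terms with $U=T\cap T'$ survive. So the left side of (2) equals $\sum_S\mathbb E_\nu[G_SG_S']$, which is nonnegative by (3). ∎

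We apply the criterion to a class that has no infinite member.

**Definition 5.** Take an ordered binary tree in which every internal node has two children and a label in $[Q]$, with no label repeated along any path from the root. Its *$Q$-tree structure* has the leaves as names, ordered from left to right. Each pair of leaves is colored by the label of its lowest common ancestor.

Tree structures are closed under restriction. If $x<y<z$, then the lowest common ancestors of $x,y$ and of $y,z$ are distinct ancestors of $y$. Consequently,
$$\text{the pairs }\{x,y\}\text{ and }\{y,z\}\text{ have different colors.}\tag{4}$$

**Lemma 6.** *Let $Q\ge2^{19}$ and $t=\lfloor Q/(4\log Q)\rfloor$. Give the names independent, identically distributed "levels" from a finite set. Consider a knowledge base of arity at most $r$ and rank $k$. Suppose that each of its relations is defined as a function of the $Q$-tree structure on its arguments and of their levels, in such a way that the logical constraints always hold.*

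*Then the logical constraints have a pseudo-model of every degree $d\le(t-k)/r$. On polynomials whose atoms depend only on levels, this pseudo-model is the true expectation.*

*Proof.* There are at most $L=(4Q)^{2t}$ tree structures with at most $2t$ leaves. Each uses fewer than $2t$ labels. Below each of its leaves, attach a complete binary tree of depth $Q-2t$, with one unused label for each depth. The result is a tree structure that is an $n$-blow-up, with $n=2^{Q-2t}$. Moreover,
$$2t+\log\big(L(5000t)^t\big)\le t\,(19+3\log Q)\le Q .$$
So Theorem 4 applies.

Define $\tilde e$ on each monomial by taking its expectation over $\nu$ and the levels, and extend linearly. This functional is invariant under renaming, and it vanishes on multiples of the equality constraints.

Now consider $p^2g$ of degree at most $d$, where $g$ is 1 or a ground logical inequality. Fix the levels. For every monomial $\mu$ of $p$, the function $\mu\sqrt g$ is real and depends on at most $rd+k\le t$ names. Applying (2) to these functions, with the coefficients of $p$, and then averaging over the levels gives $\tilde e(p^2g)\ge0$. ∎

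**Theorem 5 (Degree of Ramsey's Theorem).** *The least degree of a lifted refutation of $\mathrm{Ram}_Q$ is $\Omega(Q/\log Q)$ and $O(Q)$.*

*Proof.* By (4), tree structures contain no monochromatic triangle. Lemma 6 gives the lower bound.

For the upper bound, suppose there is a pseudo-model of degree $4Q+6$. Monomials of degree at most $2Q+1$ then have nonnegative values, and deleting factors cannot decrease the value. Suppose that $\mu(b)=\prod_{i\le j}C_{c_i}(a_i,b)$ has positive value, where the colors $c_i$ are distinct. This holds for $j=0$.

The calculation in Lemma 3(ii) shows that $\mu(b)\mu(b')$ has positive value for a fresh name $b'$. Hence so does $\mu(b)\mu(b')C_c(b',b)$ for some color $c$. The triangle constraints force $c\notin\{c_1,\dots,c_j\}$. Taking $a_{j+1}=b'$ extends the list of colors, which is impossible when $j=Q$. Lemma 1 completes the proof. ∎

In Theorem 5 the knowledge base grows with $Q$. We now construct a fixed knowledge base in which the accuracy of the query determines the number of colors.

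*Proof of Theorem 1(b).* **The knowledge base.** Use binary relations $\mathit{Eq}$ and $\mathit{Next}$, unary relations $\mathit{First}$ and $\mathit{Last}$, and an $r$-ary relation $\mathit{Low}(\bar x,z)$. Here $\bar x$ ranges over tuples of $r-1$ distinct names, and $z$ is arbitrary. The logical constraints are as follows.

1. $\mathit{Eq}$ is an equivalence relation, and $\mathit{Next}$, $\mathit{First}$, and $\mathit{Last}$ depend only on the classes of their arguments. Each of $\mathit{First}$ and $\mathit{Last}$ holds on at most one class. Every class has at most one $\mathit{Next}$-successor and at most one predecessor. The first class has no predecessor, and the last class has no successor.
2. $\mathit{Low}(\bar x,z)$ is symmetric in $\bar x$. It is true when $\mathit{First}(z)$ holds, and false when $\mathit{Last}(z)$ holds.
3. If $\mathit{Next}(z,z')$ holds, then there is no $r$-set all of whose $(r-1)$-subsets $\bar x$ satisfy $\mathit{Low}(\bar x,z)\wedge\neg\mathit{Low}(\bar x,z')$.

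These are universal clauses of rank at most $r+2$, so they can be written as polynomial equalities. The one expectation constraint uses the polynomial $f$ given by
$$\begin{aligned}5f={}&\tfrac18\mathit{First}(x)\mathit{First}(y)\mathit{First}(z)+\mathit{First}(x)\mathit{First}(y)+\mathit{Last}(x)\mathit{Last}(y)\\&+2\,\mathit{Next}(x,y)-2\,\mathit{Eq}(x,y).\end{aligned}$$

**The true value is zero.** A legal world contains no $\mathit{Next}$-path $z_0,\dots,z_\ell$ from the first class to the last. If it did, we could color each $(r-1)$-set $\bar x$ by the least $i$ for which $\mathit{Low}(\bar x,z_i)$ fails. By constraint 2, this color lies in $[\ell]$. Ramsey's theorem would then give a monochromatic $r$-set, contrary to constraint 3.

Restrict a legal world to $n$ names. Let $w_c$ be the fraction of these names in class $c$. Let $F$ and $Z$ denote the first and last classes, with weight zero if they are absent. The average $\hat f$ of $f$ over triples drawn with replacement satisfies
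$$5\hat f=\frac{w_F^3}8-\sum_{c\to c'}(w_c-w_{c'})^2-\sum_{\substack{c\ne Z\\ \text{no successor}}}w_c^2-\sum_{\substack{c\ne F\\ \text{no predecessor}}}w_c^2 ,$$
where the sums range over the classes present in the restriction.

We show that $\hat f\le0$; this is a discrete Nash-type inequality. It is clear if $w_F=0$. Otherwise, follow successors from $F$. The classes visited are distinct, and the walk ends at a class other than $Z$. List their weights as $w_0=w_F,w_1,\dots$, and append a zero. The subtracted terms total at least $\sum_i(w_i-w_{i+1})^2$.

Let $j$ be the first index with $w_j\le w_0/2$. The weights sum to at most 1, so $j\le2/w_0$. By the Cauchy–Schwarz inequality,
$$\sum_{i<j}(w_i-w_{i+1})^2\ge\frac{(w_0/2)^2}{j}\ge\frac{w_0^3}8 .$$
Hence $\hat f\le0$, and the average of $f$ over triples of distinct names is at most $6/n$. Letting $n$ grow gives $\operatorname{val}(\Delta)\le0$. The world in which $\mathit{Eq}$ is equality and all other relations are empty is legal and has $f=0$. So $\operatorname{val}(\Delta)=0$.

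**The pseudo-model.** Let $u$ be a large integer, and put $Q=\exp_{r-3}(u)$. Call a coloring of increasing $j$-tuples *shift-proper* if $(x_1,\dots,x_j)$ and $(x_2,\dots,x_{j+1})$ receive different colors whenever $x_1<\dots<x_{j+1}$. By (4), every $Q$-tree structure has a shift-proper coloring of its pairs.

A shift-proper coloring of $j$-tuples by strings of $b$ bits gives one of $(j+1)$-tuples with $2b$ colors. Record the first position at which the colors of the two consecutive $j$-tuples differ, and the bit of the earlier tuple at that position. If two consecutive $(j+1)$-tuples had the same record, their common $j$-tuple would need both bit values at that position.

For $v\ge1$, this step reduces $8\cdot2^v$ colors to $2(v+3)\le8v$ colors. After $r-3$ steps we have a shift-proper coloring $\kappa$ of the $(r-1)$-sets with colors in $[\ell]$, where $\ell=8u$. The color $\kappa(\bar x)$ depends only on the tree structure on $\bar x$, and no $r$-set is monochromatic.

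Give the names independent uniform levels in $\{0,\dots,\ell\}$, and define the relations as follows.

- $\mathit{Eq}(x,y)$ holds when the levels are equal.
- $\mathit{Next}(x,y)$ holds when the level of $y$ is one more than the level of $x$.
- $\mathit{First}$ and $\mathit{Last}$ hold at levels $0$ and $\ell$, respectively.
- $\mathit{Low}(\bar x,z)$ holds when the level of $z$ is less than $\kappa(\bar x)$. It is false if $\bar x$ has a repeated entry.

Constraints 1 and 2 are immediate. A violation of constraint 3 would be an $r$-set that is monochromatic under $\kappa$. So Lemma 6 gives a pseudo-model of degree $\Omega(Q/\log Q)$, in which
$$5\,\tilde e(f)=\frac1{8(\ell+1)^3}+\frac{2}{(\ell+1)^2}+\frac{2\ell}{(\ell+1)^2}-\frac2{\ell+1}=\frac1{8(\ell+1)^3}.$$

Take the largest $u$ with $40(8u+1)^3\varepsilon\le1$. Then $u=\Theta(\varepsilon^{-1/3})$, and we have a pseudo-model of $\Delta_\varepsilon$. For small $\varepsilon$, its degree exceeds $\exp_{r-3}(\varepsilon^{-1/4})$. ∎

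The construction controls the number of names in each term, and not merely its degree. Since a flag algebra square is a limit of squares of the form (2), the same lower bound holds for the number of vertices in a flag algebra certificate.

It also shows that Theorem 1(a) needs the unrestricted universe. When $r=3$, a complete binary tree of depth $Q$ gives an actual distribution that satisfies $\Delta_\varepsilon$ on $2^Q$ names. So the refutations of polynomial degree guaranteed by Theorem 1(a) must mention $2^{\Omega(\varepsilon^{-1/3})}$ names.

**Theorem 6 (Real-Valued Relations).** *There is a knowledge base with $[0,1]$-valued relations of arity at most two such that $d_\Delta(\varepsilon)\ge\exp_2(\varepsilon^{-1/4})$ for all sufficiently small $\varepsilon$.*

*Proof.* Keep constraint 1 and the polynomial $f$. Replace $\mathit{Low}$ by a symmetric relation $C(x,y)$ and a unary relation $H(z)$, both with values in $[0,1]$. For distinct $x,y,w$ and arbitrary $z,z'$, impose
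$$\mathit{First}(z)\,(H(z)-\tfrac12)=0,\qquad\mathit{Next}(z,z')\,(H(z')-H(z)^2)=0,$$
$$(C(x,y)-C(y,w))^2+(C(y,w)-C(w,x))^2\ge\mathit{Last}(z)\,H(z)^2 .$$
In a legal world, Ramsey's theorem gives triples whose three $C$-values are arbitrarily close. So $H=0$ on the last class. But $H>0$ along any path from the first class. Thus there is no path from the first class to the last, and the value is zero as before.

For the pseudo-model, use levels $0,\dots,\ell$ and $Q=2^{2^\ell}$. Put $H=2^{-2^i}$ at level $i$, and let $C$ be the tree color divided by $Q$. The constraints hold by (4). Apply Lemma 6 with the largest $\ell$ satisfying $40(\ell+1)^3\varepsilon\le1$. ∎

## 6 Algorithm for Complete Implicit Learning and its Analysis

We follow the observation model of Ge et al. [2026]. A *partial model* $\rho$ gives the values of some atoms. A *masking process* $\Theta$ is a random function that sends each world to a partial model agreeing with it. Examples are drawn independently from $\Theta(D)$, for an unknown distribution $D$ over worlds.

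We assume that the examples mention names from a fixed finite set, and we count these names among the constants. Thus only nullary atoms are observed. At fixed rank, $J$ is polynomial in the number of constants and the size of the original knowledge base. The masking is otherwise arbitrary.

---

**Algorithm 1: Implicit Learning with Templates**

**Input:** a Boolean knowledge base $\Delta$, a tolerance $\varepsilon\in(0,1)$, and partial models $\rho^{(1)},\dots,\rho^{(m)}$.

1. Set $N=\lceil4k^2/\varepsilon\rceil$.
2. For each $i\in[m]$, form the logical constraints of the template system, and substitute the values observed in $\rho^{(i)}$.
3. Search for distributions $p_1,\dots,p_m$ over the satisfying assignments of these $m$ systems such that
$$\frac1m\sum_{i=1}^m\mathbb E_{T\sim p_i}\bar f_j(T)\ge-\frac\varepsilon4\qquad\text{for all }j\in[J].$$
4. Return **True** if such distributions exist, and **False** otherwise.

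---

In the next two theorems, let $\delta\in(0,1)$ and $m\ge32\,\varepsilon^{-2}\ln(J/\delta)$. By Hoeffding's inequality, an average of $m$ independent $[-1,1]$-valued variables deviates from its mean by $\varepsilon/4$ in a given direction with probability at most $\exp(-m\varepsilon^2/32)\le\delta/J$.

**Theorem 7 (Soundness).** *If $D$ is a model of $\Delta$, then Algorithm 1 returns True with probability at least $1-\delta$.*

*Proof.* Symmetrize $D$ and argue as in Theorem 2. This gives a random legal template $T$ with $\mathbb E\,\bar f_j(T)\ge0$ for every $j$, whose nullary atoms are distributed as under $D$. Draw $\rho$ from its original conditional distribution given those atoms. Then $\rho$ has distribution $\Theta(D)$ and agrees with $T$.

We may therefore regard the examples as the first coordinates of independent pairs $(\rho^{(i)},T_i)$. Let $p_i$ be the point mass at $T_i$. Hoeffding's inequality and a union bound over $j$ show that these distributions satisfy step 3 with probability at least $1-\delta$. ∎

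**Definition 6.** The knowledge base $\Delta$ *explains the observations to within $\varepsilon$* if there are a model $D'$ of $\Delta_{-\varepsilon}$ and a masking process $\Theta'$ such that $\Theta'(D')$ is within total variation distance $\varepsilon$ of $\Theta(D)$.

The logical constraints are not relaxed in this definition. If $\Delta$ explains the observations exactly, then no sound algorithm can reliably reject it. So, apart from the tolerance, the following guarantee cannot be strengthened.

**Theorem 8 (Completeness).** *If $\Delta$ does not explain the observations to within $\varepsilon$, then Algorithm 1 returns False with probability at least $1-\delta$.*

*Proof.* Call $\rho$ *admissible* if it agrees with some legal template. If inadmissible examples have probability greater than $\varepsilon$, then one appears with probability at least $1-(1-\varepsilon)^m\ge1-\delta$, and the algorithm returns False.

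Otherwise, let $P$ be $\Theta(D)$ conditioned on admissibility. It is within $\varepsilon$ of $\Theta(D)$. Drawing the examples from $P$ can only increase the probability of returning True, so assume that they are drawn from $P$.

Let $v$ be the maximum of $\min_j\mathbb E\,\bar f_j(T)$ over all joint distributions of $\rho\sim P$ and a legal template $T$ that agrees with $\rho$. Suppose that $v\ge-\varepsilon/2$. Lemma 2 turns an optimal joint distribution into a model of $\Delta_{-\varepsilon}$. Drawing $\rho$ conditionally on the nullary atoms defines a masking process whose output distribution is $P$. This contradicts the hypothesis, so $v<-\varepsilon/2$.

By the minimax theorem, there is a probability vector $\lambda$ on $[J]$ such that the function
$$h(\rho)=\max\Big\{\sum_j\lambda_j\bar f_j(T):T\text{ is legal and agrees with }\rho\Big\}$$
has mean $v$ under $P$. If the algorithm returns True, the empirical mean of $h$ is at least $-\varepsilon/4$. By Hoeffding's inequality, this has probability at most $\delta$. ∎

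**Theorem 9 (Complexity).** *Fix $k$, and let the inputs be rational, with $\lceil 1/\varepsilon\rceil$ given in unary. Deciding whether Algorithm 1 returns True is NP-complete. For fixed $\Delta$, the SOS relaxation of step 3 is exact at degree $O(\varepsilon^{-r})$.*

*Proof.* Step 3 is a linear program in nonnegative variables with $m+J$ further constraints. If it is feasible, it has a solution supported on at most $m+J$ pairs of an example and a template. Templates have polynomial size, and their legality can be checked on $Nk$ names in polynomial time. So we can guess the support and solve the remaining small linear program. This is the usual small-support argument for probabilistic satisfiability [Fagin et al., 1990]. Hardness holds because the logical constraints may be arbitrary clauses on nullary atoms.

For the last claim, replace each $p_i$ by a pseudo-model. As in the proof of Theorem 2, at degree $O(N^r)$ each of these gives an actual distribution over legal templates. ∎

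At any smaller fixed degree, the same replacement gives a semidefinite program of polynomial size that retains the soundness guarantee.

## 7 Conclusion and Limitations

We have determined the tower height of the degree that lifted SOS needs in an open universe. Polynomial degree suffices through arity three, and each further unit of arity costs one exponential in the worst case. This cost belongs to the proof system rather than to the inference problem. With the template lift, the degree is polynomial at every fixed arity, and approximate inference with implicit learning has the complexity of propositional satisfiability at every fixed rank.

Our bounds agree on the height of the tower but not on the exponent at its top. The upper bounds concern Boolean relations, and Theorem 6 shows that the answer for real-valued relations is different. We bound the degree of refutations and make no claim about the size of their coefficients. The learning guarantee allows an infinite universe, but it assumes that the observed names come from a fixed finite set. Finally, the template lift does not remove propositional hardness, and we have not evaluated it experimentally.
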